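# A differentially private and decentralized power method without incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized power method is a standard way to compute leading eigenvectors of a sensitive positive semi-definite (PSD) matrix under Differential Privacy (DP). For entry-level adjacency and its generalization by Nicolas et al., known error bounds grow like $\sqrt n$ in dimension $n$ unless the eigenvectors are incoherent. We remove the incoherence requirement. First, we give a private power method whose error is governed by $\tau_*=\min_m(\lambda_{m+1}+\sigma\sqrt m)$, where $\sigma$ is the noise scale of a single Gaussian query. The dimension enters only through logarithms. For a matrix of constant rank, the eigenvalue gap needed for small error drops from order $\sigma\sqrt n$ to $\sigma\,\mathrm{polylog}\,n$. Second, the method runs on distributed data in $O(\log^2 n)$ rounds of Secure Aggregation. Third, we prove a lower bound matching its subspace error up to logarithmic factors. A centralized refinement also attains the optimal rate for the top eigenvector in terms of the effective rank.

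## 1 Introduction

Spectral methods for recommendation and dimension reduction need the leading eigenvectors of a large PSD matrix, such as an item–item similarity matrix. The power method suits this task because it touches the data only through matrix products. These products can be made private with Gaussian noise and can be summed securely across users.

Hardt and Roth (2013), Hardt and Price (2014) and Balcan et al. (2016) showed that little noise is needed when all eigenvectors have small entries. Nicolas et al. (2024) broadened the adjacency notion, calibrated the noise to the row norms of the iterates, and decentralized the method. The best bound we know of is due to d'Orsi and Novikov (2025), whose centralized algorithm needs only the leading eigenvectors to be incoherent.

These guarantees share a weakness. One large entry in a leading eigenvector, caused for instance by a popular item, puts a factor $\sqrt n$ in all of them, even for a matrix of rank one. This factor is unavoidable for worst-case matrices. We show that for PSD matrices it is needed only when many eigenvalues are large.

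### 1.1 Contributions

- **A coherence-free private power method.** Let $g=\lambda_k-\lambda_{q+1}$. With at most $2q$ output vectors, we approximate the top $k$ eigenvectors of any PSD matrix with error
$$\tilde O\left(\min\left\{\sqrt{\frac{\tau_*}{\lambda_k}},\ \frac{\sigma\sqrt n}{\lambda_k}\right\}+\frac{\tau_*}{g}\right).$$
The algorithm needs no information about the spectrum (Theorem 4.1).
- **A decentralized version.** The guarantee holds under Secure Aggregation, with a number of rounds independent of the gap (Theorem 5.1).
- **Matching lower bounds.** The displayed rate is minimax optimal up to logarithms (Corollary 6.2). If $\operatorname{tr}A\le r\lambda_1$ and $\lambda_2\le\lambda_1/2$, the optimal centralized error for the top eigenvector in high dimension is $\tilde\Theta(r^{1/4}\sqrt{\sigma/\lambda_1})$ (Theorem 4.2 and Corollary 6.2).

Section 2 gives background. Section 3 presents the algorithm and a runtime-dependent bound, and Section 4 makes the bound runtime-independent. Section 5 treats distributed data, Section 6 addresses tightness, and Section 7 concludes. All proofs are in Appendix A.

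## 2 Background Material and Related Work

**Matrix norms and notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row. Throughout, $n\ge2$ and $L=\lceil\log_2n\rceil$. A tilde hides powers of $\log n$ and $\log(1/\delta)$.

**Eigenvalue decomposition.** The input $A\in\mathbb R^{n\times n}$ is PSD, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and eigenvector matrix $U$. The first $k$ columns of $U$ form $U_k$, and $\lambda_j=0$ for $j>n$. For $k\le q$ we put $g=\lambda_k-\lambda_{q+1}$ and assume $g>0$.

**Gaussian random matrices.** Let $\Omega\sim\mathcal N(0,1)^{a\times b}$, let $M$ be fixed, and let $t\ge0$. Each of the following holds with probability at least $1-e^{-t^2/2}$ (Halko et al., 2011, Section 10; Davidson and Szarek, 2001):
$$\|M\Omega\|\le\|M\|_F+\|M\|(\sqrt b+t),\qquad s_{\min}(\Omega)\ge\sqrt b-\sqrt a-t\quad(a\le b).\tag{1}$$

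### 2.1 Differential privacy

We use the adjacency of Nicolas et al. Two PSD matrices are adjacent if their difference $C$ satisfies $\sum_i\|C_{i:}\|_1^2\le1$. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal E]+\delta$ for all adjacent $A,A'$ and all events $\mathcal E$. The triangle inequality in each row gives their sensitivity bound
$$\|CX\|_F\le\|X\|_{2,\infty}.\tag{2}$$

We use three facts about zero-concentrated DP (Bun and Steinke, 2016):

- Adding $\mathcal N(0,\nu^2)$ noise to each coordinate of a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\nu^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Like Nicolas et al., we assume $\delta\le e^{-\epsilon/4}$. We set
$$\sigma=\epsilon^{-1}\sqrt{8\ln(1/\delta)},$$
so that $1/(2\sigma^2)$-zCDP implies $(\epsilon,\delta)$-DP.

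### 2.2 Existing convergence bounds

The private power method repeatedly orthonormalizes $AX+G$, where $X$ has $p$ columns and $G$ is Gaussian with scale proportional to $\|X\|_{2,\infty}$. Let $\mu_0=\max_{ij}|U_{ij}|$ and $\mu_1=\|U\|_{2,\infty}$.

**Theorem 2.1 (Nicolas et al., 2024).** *For $2q\le p\le n$ and $L'=\Theta(\lambda_k\log n/g)$ iterations, the method is $(\epsilon,\delta)$-DP. With probability $0.9$, its output satisfies $\|(I-XX^\top)U_k\|\le\eta$ and $\|(I-XX^\top)A\|^2\le\lambda_{k+1}^2+\eta^2\lambda_k^2$, where*
$$\eta=O\left(\frac{\sigma\min(\mu_0\sqrt{p\log n},\,\mu_1)\sqrt{nL'\log L'}}{g}\right).$$

Since $U$ is orthogonal, $\mu_1=1$. On the four datasets in that paper, $\mu_0$ lies between $0.33$ and $0.73$, so the full factor $\sqrt n$ is present.

**Theorem 2.2 (d'Orsi and Novikov, 2025).** *A centralized $(\epsilon,\delta)$-DP algorithm returns $k$ orthonormal columns $X$ such that, with probability $0.99$,*
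$$\|(I-XX^\top)U_k\|=O\left(\frac{\sigma\sqrt{n\|U_k\|_{2,\infty}^2+\log(1/\delta)}}{\lambda_k-\lambda_{k+1}}\right).$$

Other work protects a whole row of a data matrix, which is a different adjacency notion. There, Dwork et al. (2014) give worst-case bounds, and Nguyen et al. (2026) and Le et al. (2026) give power methods that adapt to coherence. Singhal and Steinke (2021) and Tsfadia (2024) obtain dimension-free guarantees when $\lambda_{k+1}/\lambda_k$ is polynomially small in the dimension.

## 3 Proposed Private Power Method and Convergence Bounds

**Deflation.** We first look for an orthonormal $Q$ with few columns such that $\Pi A\Pi$ is small, where $\Pi=I-QQ^\top$. Positive semi-definiteness helps in two ways. First, $\|\Pi A\Pi\|\le\tau$ implies $\|\Pi U_k\|\le\sqrt{\tau/\lambda_k}$. Second, if the coordinates are split into a few groups, it suffices to deflate each diagonal block of $A$ separately.

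**Reweighting.** A *sweep* deflates a block containing at least half of the remaining coordinates. It lowers the weights of coordinates with high leverage and postpones them to later sweeps. The weighting rule is a variant of the coherence-reducing reweighting of Cohen et al. (2015). Testing the iterates for large entries follows Hardt and Roth (2013).

The weights depend on the iterates, so the usual random-start analysis does not apply. We instead carry $L+1$ independently initialized blocks and spend one per step to choose the next preconditioner. The remaining blocks stay conditionally Gaussian. The preconditioners decrease in the PSD order, which forces any large remaining eigenvalue to show up as growth of the iterates (Lemma A.3).

> **Algorithm 1: Sweep$(S,w)$**
>
> **Input:** a set $S$ of $N>4Lw$ coordinates and a block width $w$.
>
> **Initialization:** Set $B=A_{SS}$, $\alpha=4Lw/N$, $\nu=4\sigma L^{3/2}\sqrt w$, $\beta=60\sqrt L\,\nu$, $D=I$ and $\mathcal W=\{0\}$. Draw $X^0_b\sim\mathcal N(0,1)^{N\times w}$ for $b=1,\dots,L+1$. At all times, $P$ denotes the orthogonal projector onto $D^{1/2}\mathcal W$.
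>
> *Test $\ell$* stops the sweep with **fail** if some $X_b^\ell$ with $b>\ell$ has $\|X_b^\ell\|_{2,\infty}>2\sqrt w$.
>
> Run test $0$. Then, for $\ell=1,\dots,L$:
> 1. For $b\ge\ell$, compute $Y_b^\ell=BX_b^{\ell-1}+G_b^\ell$ with $G_b^\ell\sim\mathcal N(0,\nu^2)^{N\times w}$.
> 2. Replace $\mathcal W$ by $\mathcal W+\operatorname{range}(Y_\ell^\ell)$.
> 3. While some $i$ has $D_{ii}P_{ii}>\alpha$, halve $D_{ii}$ for the first such $i$.
> 4. Set $F_\ell=D^{1/2}(I-P)D^{1/2}$ and $X_b^\ell=F_\ell Y_b^\ell/\beta$ for $b>\ell$. Run test $\ell$.
>
> **Output:** $T=\{i\in S:D_{ii}=1\}$ and $\mathcal W$.

> **Algorithm 2: Coherence-free private power method**
>
> **Input:** $A$, a rank $q$, and $\epsilon,\delta$.
>
> **Initialization:** $S=[n]$, $w=128L$, $\mathcal Q=\{0\}$.
>
> 1. While $|S|>4Lw$, run Sweep$(S,w)$. If it fails, double $w$. Otherwise add to $\mathcal Q$ the vectors of $\mathcal W$ with their entries outside $T$ set to zero, and replace $S$ by $S\setminus T$.
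> 2. Let $Q$ be an orthonormal basis of $\mathcal Q+\operatorname{span}\{e_i:i\in S\}$, and let $\hat\tau=480\sigma L^3\sqrt w$. If $\hat\tau>\sigma\sqrt n$, reset $Q=I$ and $\hat\tau=\sigma\sqrt n$. Let $d$ be the number of columns of $Q$.
> 3. Compute $Y=AQ+G$ with $G\sim\mathcal N(0,2\sigma^2)^{n\times d}$.
> 4. Let $V$ hold the top $\min(q,d)$ eigenvectors of $(Q^\top Y+Y^\top Q)/2$, and set $X=QV$.
>
> **Output:** $X$, and an orthonormal basis $\hat X$ of $\operatorname{range}[X,\ YV]$.

The algorithm uses polynomially many standard linear-algebra operations. The output $\hat X$ has at most $2q$ columns, the smallest number allowed in Theorem 2.1.

**Theorem 3.1 (Privacy).** *Algorithm 2 is $1/(2\sigma^2)$-zCDP, and hence $(\epsilon,\delta)$-DP, even if its initial blocks and all its noisy products are published.*

**Convergence bound.** The value $\hat\tau$ computed during the run certifies the accuracy.

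**Theorem 3.2 (Runtime-dependent bound).** *For every PSD $A$, with probability at least $0.95$, the following hold for all $k\le q$ with $g>0$:*
$$\|(I-\hat X\hat X^\top)U_k\|\le\eta(\lambda_k),\qquad\|(I-\hat X\hat X^\top)A\|^2\le\lambda_{k+1}^2+\eta(\lambda_1)^2\lambda_k^2,\tag{3}$$
$$\text{with}\quad\eta(x)=O\left(\frac{\min\{\sqrt{\hat\tau x},\ \sigma\sqrt n\}}{\lambda_k}+\frac{\hat\tau}{g}\right).$$
*On the same event, with no gap assumption,*
$$\|(I-XX^\top)A^{1/2}\|^2\le\lambda_{q+1}+24\hat\tau.\tag{4}$$

## 4 Proposed Runtime-Independent Convergence Bound

Define
$$\tau_*=\min_{1\le m\le n}\left(\lambda_{m+1}+\sigma\sqrt m\right).$$
Always $\tau_*\le\sigma\sqrt n$. For $A\ne0$, the choices $m=\operatorname{rank}A$ and $m=\min\{n,\lceil(\operatorname{tr}A/\sigma)^{2/3}\rceil\}$ give
$$\tau_*\le\sigma\sqrt{\operatorname{rank}A},\qquad\tau_*\le2(\sigma^2\operatorname{tr}A)^{1/3}+\sigma.\tag{5}$$

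The following is our main result.

**Theorem 4.1 (Runtime-independent bound).** *For every PSD $A$, with probability at least $0.95$, the bounds (3) and (4) hold with*
$$\hat\tau\le\min\{\sigma\sqrt n,\ O(\tau_*\log^{7/2}n)\}.$$
*In particular,*
$$\|(I-\hat X\hat X^\top)U_k\|=\tilde O\left(\min\left\{\sqrt{\frac{\tau_*}{\lambda_k}},\ \frac{\sigma\sqrt n}{\lambda_k}\right\}+\frac{\tau_*}{\lambda_k-\lambda_{q+1}}\right).$$

It compares with earlier work as follows.

- **On every input,** both values of $\eta$ in (3) are $O(\sigma\sqrt n/g)$. This is the $\mu_1$ bound of Theorem 2.1 without the factor $\sqrt{L'\log L'}$.
- **On coherent inputs,** the dependence on $n$ can improve exponentially. Suppose $A$ has constant rank and $U_k$ has an entry of constant size. Theorems 2.1 and 2.2 are vacuous unless the gap is $\Omega(\sigma\sqrt n)$. Theorem 4.1 gives any fixed accuracy with a gap of $O(\sigma\log^{7/2}n)$.
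- **On incoherent inputs,** the earlier bounds can be smaller. Errors only decrease when the output space grows. Splitting the privacy budget and concatenating outputs therefore achieves the minimum of all three bounds, up to constants.

### 4.1 A sharper last step in the centralized setting

The term $\sigma\sqrt n$ in (3) comes from the noise in the last product. A curator can reduce this noise by using $A$ itself to denoise the product. Each denoising step below has half the sensitivity of the previous one. The procedure combines ideas from the projection mechanism (Nikolov et al., 2013), output perturbation (Chaudhuri et al., 2011) and iterative shrinking (Biswas et al., 2020).

> **Algorithm 3: Denoised product**
>
> **Input:** $A$, the matrix $X$ from Algorithm 2, and a public number $r\ge1$.
>
> **Initialization:** Set $\nu_j=2^{-j}\sigma\sqrt{L+1}$ and $\kappa=30\nu_0\sqrt{r+q+L}$. Draw standard Gaussian matrices $G_0,\dots,G_L$ of the same shape as $X$. Set $\tilde Y_0=AX+\nu_0G_0$.
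>
> For $j=1,\dots,L$:
> 1. Let $W_j$ minimize $\frac12\langle W,(A+\kappa I)W\rangle-\langle W,\tilde Y_{j-1}\rangle$ subject to $\|W\|_{2,\infty}\le2^{-j}$.
> 2. Set $\tilde Y_j=\tilde Y_{j-1}-\kappa W_j+\nu_jG_j$.
>
> **Output:** an orthonormal basis $\hat X$ of $\operatorname{range}[X,\tilde Y_L]$.

**Theorem 4.2 (Effective-rank bound).** *Run Algorithms 2 and 3 with $\sqrt2\sigma$ in place of $\sigma$. The result is $(\epsilon,\delta)$-DP. If $\operatorname{tr}A\le r\lambda_1$, then with probability at least $0.9$,*
$$\|(I-\hat X\hat X^\top)U_k\|=\tilde O\left(\frac{(r+q)^{1/4}\sqrt{q\sigma\lambda_1}}{\lambda_k}+\frac{\tau_*}{g}\right).$$
*For $k=q=1$ and $\lambda_2\le\lambda_1/2$, the error is $\tilde O(r^{1/4}\sqrt{\sigma/\lambda_1})$.*

## 5 Decentralized Version

Suppose $A=\sum_{i=1}^sA^{(i)}$, where client $i$ holds $A^{(i)}$. We adopt the model of Nicolas et al.: parties are honest but curious, no client is corrupted or drops out, and Secure Aggregation reveals exactly the sum of the messages.

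Algorithm 2 accesses $A$ only through noisy linear queries. For each query, the server broadcasts the coordinate set and the query matrix. Each client evaluates the query on its own matrix and adds Gaussian noise with $1/s$ of the required variance. The answers are securely aggregated, and the server performs all other steps.

**Theorem 5.1 (Privacy and utility of the protocol).** *The server's view is $(\epsilon,\delta)$-DP, and the output satisfies Theorems 3.2 and 4.1. There are at most $L^2+1$ aggregation rounds. Each aggregated matrix has at most $n$ rows and $(\hat\tau/\sigma)^2$ columns.*

**Communication cost.** Theorem 2.1 uses $\Theta(\lambda_k\log n/g)$ rounds, whereas our count does not depend on the spectrum. Our messages have $\min\{n,\tilde O(\tau_*^2/\sigma^2)\}$ columns, which can exceed $p$.

## 6 Tightness and Comparison of the Proposed Bounds

In this section, $\epsilon\le1$ and $\delta\le\epsilon/100$. Like Hardt and Roth (2013), we hide information in an unbalanced block of the matrix. Here we must also keep the matrix PSD and control its remaining eigenvalues.

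**Theorem 6.1 (Lower bound).** *Let $\lambda>0$ and $0\le t\le\lambda/2$. Let $1\le h\le N$ be integers with $kh+N\le n$. There is a family of PSD matrices of rank at most $k+N$, supported on the first $kh+N$ coordinates, with*
$$\lambda_1=\dots=\lambda_k=\lambda,\qquad\lambda_{k+1}\le t,\qquad\|U_k\|_{2,\infty}\le h^{-1/2},$$
*and with the following property. For every $(\epsilon,\delta)$-DP algorithm that outputs at most $N/4$ orthonormal columns $\hat X$, on some member of the family, with probability greater than $0.1$,*
$$\|(I-\hat X\hat X^\top)U_k\|>\frac1{160}\min\left\{1,\ \sqrt{\frac{t+1/\epsilon}{\lambda}},\ \frac{\sqrt{N/h}}{\epsilon\lambda}\right\}.$$

The *minimax error* of a class is the smallest subspace error that a private algorithm with at most $2q$ output columns can guarantee with probability $0.9$ on every member.

**Corollary 6.2 (Minimax rates).**

*(a) Let $3\sigma\sqrt q\le\tau\le\sigma\sqrt n$ and $0<\gamma\le\lambda/2$. The class $\{A\succeq0:\tau_*\le\tau,\ \lambda_k\ge\lambda,\ g\ge\gamma\}$ has minimax error*
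$$\tilde\Theta\left(\min\left\{1,\ \min\left\{\sqrt{\frac\tau\lambda},\ \frac{\sigma\sqrt n}{\lambda}\right\}+\frac\tau\gamma\right\}\right).$$

*(b) Let $k=q=1$, $r\ge2$, $\epsilon\lambda\ge2\sqrt r$ and $n>\lceil4\epsilon\lambda\sqrt r\rceil$. The class $\{A\succeq0:\lambda_1=\lambda,\ \lambda_2\le\lambda/2,\ \operatorname{tr}A\le r\lambda\}$ has minimax error $\tilde\Theta(r^{1/4}\sqrt{\sigma/\lambda})$.*

The table compares bounds for a coherent top eigenvector with $\lambda_2\le\lambda_1/2$, omitting logarithms. For large $n$, Theorem 6.1 matches each entry of the last column whenever that entry is below one.

| Spectrum | Theorems 2.1 and 2.2 | This paper |
|---|---|---|
| constant rank | $\sigma\sqrt n/\lambda_1$ | $\sqrt{\sigma/\lambda_1}$ |
| $\lambda_2\le t$, any rank | $\sigma\sqrt n/\lambda_1$ | $\sqrt{(t+\sigma)/\lambda_1}$ |
| $\operatorname{tr}A\le r\lambda_1$ | $\sigma\sqrt n/\lambda_1$ | $r^{1/4}\sqrt{\sigma/\lambda_1}$ (centralized) |

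### 6.1 Application to recommender systems

Let $\tilde R$ be the binary interaction matrix of $s$ users and $n$ items, with rows scaled to unit length. Then $A=\tilde R^\top\tilde R$ has trace $s$. Nicolas et al. show that deleting one interaction changes $A/\sqrt2$ to an adjacent matrix. By (4) and (5), the decentralized protocol protects each interaction and returns at most $q$ columns with
$$\|\tilde R-\tilde RXX^\top\|^2\le\lambda_{q+1}+\tilde O(\sigma^{2/3}s^{1/3}+\sigma).$$
The first term is the non-private optimum. The second depends only polylogarithmically on the number of items, however uneven their popularity.

## 7 Conclusion

For PSD inputs, decay of the spectrum can replace incoherence in private eigenvector computation. A reweighted power method achieves this with noisy matrix products alone, and its subspace error is minimax optimal up to logarithms.

**Limitations.** Our constants and logarithmic factors are large, so the improvement is asymptotic, and we report no experiments. The lower bounds concern subspace error over classes of matrices. They do not show optimality for each fixed spectrum. Algorithm 3 needs a trusted curator and is analyzed with exact solutions of its strongly convex programs.

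## Appendix A: Proofs of Results

### A.1 Analysis of one sweep

**Lemma A.1 (Reweighting).** *For every outcome of the randomness, step 3 of Algorithm 1 halves each weight at most $L+1$ times, and:*

1. *$I\succeq F_1\succeq F_2\succeq\dots\succeq0$ and $F_\ell Y_\ell^\ell=0$.*
2. *$\sum_{j\ne i}(F_\ell)_{ji}^2\le\alpha$ for all $i$ and $\ell$.*
3. *If the sweep does not fail, then $|S\setminus T|\le N/2$. Moreover, $F_Lx=x$ for every $x$ in $\mathcal V=\{x:\operatorname{supp}x\subseteq T,\ x\perp\mathcal W\}$.*

*Proof.* A weight is halved only when it exceeds $\alpha\ge1/n$, which bounds the number of halvings. Next,
$$x^\top F_\ell x=\min_{y\in\mathcal W}(x-y)^\top D(x-y).$$
Since $D$ decreases and $\mathcal W$ grows, part 1 follows. For part 2,
$$\sum_{j\ne i}(F_\ell)_{ji}^2=\sum_{j\ne i}D_{ii}D_{jj}P_{ji}^2\le D_{ii}P_{ii}\le\alpha.$$

For part 3, use
$$P_{ii}=\max_{y\in\mathcal W\setminus\{0\}}\frac{D_{ii}y_i^2}{y^\top Dy}.$$
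Halving $D_{ii}$ reduces this quantity by a factor of at most two. Halving another weight or enlarging $\mathcal W$ cannot reduce it. If $i\notin T$, then $P_{ii}>\alpha$ just before the last halving of $D_{ii}$, so $P_{ii}>\alpha/2$ at the end. Since $\operatorname{tr}P\le Lw$, there are at most $2Lw/\alpha=N/2$ such indices.

Finally, $x\in\mathcal V$ satisfies $D^{1/2}x=x$ and $x\perp D^{1/2}\mathcal W$. Hence $F_Lx=x$. ∎

The next lemma adapts the range-finder argument of Halko et al. (2011) so that one coordinate is exempt. Write $f_{-i}$ for $f$ with its $i$-th entry set to zero.

**Lemma A.2 (Vectors orthogonal to a sketch).** *Let $w$ be a multiple of $8$. Let $M=M_1+M_2$ have $N$ rows, with $\operatorname{rank}M_1\le w/8-1$. Let $Z=M\Omega$, where $\Omega$ is standard Gaussian with $w$ columns. With probability at least $1-2Ne^{-w/32}$, for all $i$ and all $f$ with $Z^\top f=0$,*
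$$\|M^\top f\|^2\le\frac{408\,\|M_2\|_F^2}{w}\,\|f_{-i}\|^2.$$

*Proof.* Fix $i$ and put $\phi=\|M_2\|_F$. Consider the span of the rows of $M_1$, the $i$-th row of $M$, and the top $w/8$ right singular vectors of $M_2$. Its dimension is at most $w/4$. Let $V_1$ and $V_2$ be orthonormal bases of this span and of its orthogonal complement.

The matrix $M'=MV_2=M_2V_2$ has zero $i$-th row, $\|M'\|_F\le\phi$, and $\|M'\|\le\phi\sqrt{8/w}$. Put $\Omega_j=V_j^\top\Omega$. By (1) with $t=\sqrt w/4$, except with probability $2e^{-w/32}$,
$$s_{\min}(\Omega_1)\ge\sqrt w/4,\qquad\|M'\Omega_2\|\le\left(1+\tfrac54\sqrt8\right)\phi\le5\phi.$$
If $Z^\top f=0$, then $\Omega_1^\top V_1^\top M^\top f=-(M'\Omega_2)^\top f_{-i}$. Hence $\|V_1^\top M^\top f\|\le20\phi\|f_{-i}\|/\sqrt w$. Also $\|V_2^\top M^\top f\|=\|M'^\top f_{-i}\|\le\phi\sqrt{8/w}\,\|f_{-i}\|$. Add the squares and take a union bound over $i$. ∎

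**Lemma A.3 (Growth under decreasing preconditioners).** *Let $B\succeq0$ and $I\succeq F_1\succeq\dots\succeq F_L\succeq0$. Put $K=F_LB\cdots F_1B$. If $\|x\|=1$ and $F_Lx=x$, then $\|K^\top x\|\ge(x^\top Bx)^L$.*

*Proof.* Let $\gamma=x^\top Bx$, which we may assume is positive. For $H\succeq0$, write $\rho_H(z)=z^\top Hz/\|z\|^2$. When $\rho_H(z)>0$, Cauchy–Schwarz gives
$$\|Hz\|\ge\rho_H(z)\|z\|,\qquad\rho_H(Hz)=\frac{z^\top H^3z}{z^\top H^2z}\ge\frac{z^\top H^2z}{z^\top Hz}\ge\rho_H(z).\tag{6}$$
Put $B_\ell=B^{1/2}F_\ell B^{1/2}$, so that $B\succeq B_1\succeq\dots\succeq B_L$. Define $z_L=B^{1/2}x$ and $z_\ell=B_\ell z_{\ell+1}$ for $\ell<L$.

We have $\|z_L\|^2=\gamma$. Since $F_L\succeq xx^\top$, also $z_L^\top B_Lz_L\ge\gamma^2$. Thus $\rho_{B_L}(z_L)\ge\gamma$.

If $\rho_{B_{\ell+1}}(z_{\ell+1})\ge\gamma$, then $\rho_{B_\ell}(z_{\ell+1})\ge\gamma$. By (6), $\|z_\ell\|\ge\gamma\|z_{\ell+1}\|$ and $\rho_{B_\ell}(z_\ell)\ge\gamma$. By downward induction, $\|z_1\|^2\ge\gamma^{2L-1}$ and $\rho_B(z_1)\ge\gamma$.

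Finally, $K^\top x=B^{1/2}z_1$, so $\|K^\top x\|^2\ge\gamma^{2L}$. ∎

**Lemma A.4 (Guarantee of a sweep).** *Let $w\ge128L$ be a multiple of $8$. Except with probability $0.01/L$, both statements hold:*

1. *If $\lambda_{w/8}(A)\le\nu$, the sweep does not fail.*
2. *If the sweep does not fail, then $x^\top Bx\le2\beta$ for all unit vectors $x\in\mathcal V$.*

*Proof.* Since $n>4Lw\ge512$, we have $L\ge10$. Consider the process that continues regardless of the tests. It agrees with the sweep until the first failed test, and Lemma A.1 applies to it as well.

*Conditional distribution.* Let $\mathcal R_b$ consist of $X_b^0$ and the noise matrices $G_b^\ell$ of block $b$. These collections are independent. The matrices $F_1,\dots,F_\ell$ are functions of $\mathcal R_1,\dots,\mathcal R_\ell$. Conditionally on $\mathcal R_1,\dots,\mathcal R_\ell$, each $X_b^\ell$ with $b>\ell$ therefore has independent $\mathcal N(0,\Sigma_\ell)$ columns, where
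$$\Sigma_0=I,\qquad\Sigma_\ell=\beta^{-2}F_\ell\,(B\Sigma_{\ell-1}B+\nu^2I)\,F_\ell.\tag{7}$$
Apply (1) to each row, with $a=1$ and $t=\sqrt w/4$. Except with probability $2(L+1)^2Ne^{-w/32}$, for all $i$ and all $b>\ell\ge0$,
$$\tfrac14\,w\,(\Sigma_\ell)_{ii}\le\|(X_b^\ell)_{i:}\|^2\le4w\,(\Sigma_\ell)_{ii}.\tag{8}$$

Conditionally on $\mathcal R_1,\dots,\mathcal R_{\ell-1}$, the matrix $Y_\ell^\ell$ is distributed as $M\Omega$, with $M=[B\Sigma_{\ell-1}^{1/2},\ \nu I]$. Let $B'$ be $B$ with its top $w/8-1$ eigenvalues set to zero. For each $\ell$, apply Lemma A.2 with $M_2=[B'\Sigma_{\ell-1}^{1/2},\ \nu I]$.

The total failure probability, including that of (8), is at most $10L^2\,2^Le^{-4L}\le0.01/L$. Assume that none of these events fails.

*Part 1.* By interlacing, $\|B'\|\le\nu$. We show by induction that all diagonal entries of $\Sigma_\ell$ are at most $1$. This holds for $\ell=0$. If it holds for $\ell-1$, then $\|M_2\|_F^2\le2N\nu^2$. By Lemma A.1, $f=F_\ell e_i$ is orthogonal to the columns of $Y_\ell^\ell$, and $\|f_{-i}\|^2\le\alpha$. Hence
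$$(\Sigma_\ell)_{ii}=\frac{\|M^\top f\|^2}{\beta^2}\le\frac{408\cdot2N\nu^2\alpha}{w\beta^2}=\frac{3264}{3600}<1.$$
By (8), every test passes.

*Part 2.* Since the last test passes, (8) gives $\operatorname{tr}\Sigma_L\le16N\le4^L$. Dropping the noise terms in (7) gives $\Sigma_L\succeq\beta^{-2L}KK^\top$. For a unit vector $x\in\mathcal V$, Lemmas A.1 and A.3 yield
$$(x^\top Bx/\beta)^{2L}\le x^\top\Sigma_Lx\le4^L.\qquad∎$$

### A.2 Proof of Theorem 3.1

Each sweep either doubles $w$ or, by Lemma A.1, at least halves $|S|$. So every sweep at least halves $|S|/w$. There are therefore at most $L$ sweeps and $L^2$ sweep steps in every execution.

The initial blocks are independent of the data. Given them and the earlier noisy products, each step multiplies $A_{SS}$ by a fixed matrix consisting of at most $L+1$ blocks. The preceding test bounds its squared row norms by $4w(L+1)\le8Lw$.

A principal submatrix of $C$ still satisfies the adjacency constraint. By (2), the step is thus $\rho$-zCDP with
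$$\rho=\frac{8Lw}{2\nu^2}=\frac1{4\sigma^2L^2}.$$
The sweeps together cost at most $1/(4\sigma^2)$. Since $\|Q\|_{2,\infty}\le1$, the last product costs at most $1/(4\sigma^2)$. Everything else is post-processing. ∎

### A.3 Proofs of Theorems 3.2 and 4.1

**Lemma A.5 (From deflation to eigenvectors).** *Let $Q$ have $d$ orthonormal columns, put $\Pi=I-QQ^\top$, and suppose $\|\Pi A\Pi\|\le\tau$. Let $E$ be symmetric with $\|E\|\le\tau$. Let $V$ hold the top $\min(q,d)$ eigenvectors of $Q^\top AQ+E$, and put $X=QV$. Let $\hat P$ project onto $\operatorname{range}[X,\ AX+\Xi]$, where $\|\Xi\|\le\zeta$. Then:*

1. $\|(I-XX^\top)A^{1/2}\|^2\le\lambda_{q+1}+3\tau$.
2. $\|(I-\hat P)U_k\|=O\big(\min\{\sqrt{\tau\lambda_k},\zeta\}/\lambda_k+\tau/g\big)$.
3. $\|(I-\hat P)A\|^2\le\lambda_{k+1}^2+O\big(\min\{\sqrt{\tau\lambda_1},\zeta\}+\lambda_k\tau/g\big)^2$.

*Proof.* Let $X'=QV'$, where $V'$ holds the remaining eigenvectors, if any. Put $J=I-XX^\top=X'X'^\top+\Pi$. Note that $(I-\hat P)J=I-\hat P$. By Weyl's inequality and interlacing,
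$$\|X'^\top AX'\|\le\lambda_{q+1}+2\tau.$$
Also $\|X'^\top AX\|=\|V'^\top EV\|\le\tau$. Part 1 follows from
$$\|A^{1/2}JA^{1/2}\|\le\|X'^\top AX'\|+\|\Pi A\Pi\|.$$

*Case $g<6\tau$.* Part 2 is trivial. Since $\|JAX\|\le\tau+\sqrt{\tau\lambda_1}$,
$$\|(I-\hat P)A\|\le\|JAJ\|+\|(I-\hat P)AX\|\le\lambda_k+3\tau+\min\{\zeta,\ \tau+\sqrt{\tau\lambda_1}\}.$$
Both $\lambda_k$ and $\tau$ are $O(\lambda_k\tau/g)$, which proves part 3.

*Case $g\ge6\tau$.* Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\Gamma=X'^\top U_k$. We have $\|A^{1/2}X'\|\le\sqrt{\lambda_k}$ and $\|A^{1/2}\Pi\|\le\sqrt\tau$. From $U_k=A^{1/2}U_k\Lambda^{-1/2}$,
$$\|\Pi U_k\|\le\sqrt{\tau/\lambda_k},\qquad\|\Pi U_k\Lambda\|\le\sqrt{\tau\lambda_1}.$$
Expanding $\Gamma\Lambda=X'^\top A(X'X'^\top+XX^\top+\Pi)U_k$ gives
$$\lambda_k\|\Gamma\|\le\|\Gamma\Lambda\|\le(\lambda_{q+1}+2\tau)\|\Gamma\|+\tau+\sqrt{\lambda_k\tau}\sqrt{\tau/\lambda_k}.$$
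Hence $\|\Gamma\|\le2\tau/(g-2\tau)\le3\tau/g$ and $\|\Gamma\Lambda\|\le5\lambda_k\tau/g$. It follows that
$$\|JU_k\|^2\le\frac\tau{\lambda_k}+\frac{9\tau^2}{g^2}\le\frac12,\qquad\|JU_k\Lambda\|\le\sqrt{\tau\lambda_1}+\frac{5\lambda_k\tau}{g}.\tag{9}$$

By (9), $M=U_k^\top XX^\top U_k\succeq I/2$. Put $Z=X^\top U_kM^{-1}$, so that $\|Z\|\le2$. Projecting $AXZ$ onto the span of $U_k$ and onto its complement gives
$$AXZ=U_k\Lambda-(I-U_kU_k^\top)AJU_kM^{-1}.$$
We have $\|(I-U_kU_k^\top)A^{1/2}\|\le\sqrt{\lambda_k}$ and $\|A^{1/2}JU_k\|\le\sqrt{\lambda_k}\,\|\Gamma\|+\tau/\sqrt{\lambda_k}$. So the last term has norm at most $2(\lambda_k\|\Gamma\|+\tau)\le8\lambda_k\tau/g$. Since $(I-\hat P)AX=-(I-\hat P)\Xi$,
$$\|(I-\hat P)U_k\Lambda\|\le2\zeta+8\lambda_k\tau/g.\tag{10}$$

Part 2 follows from (9), (10) and $\|\Lambda^{-1}\|=1/\lambda_k$. Part 3 follows from (9), (10) and $A^2\preceq U_k\Lambda^2U_k^\top+\lambda_{k+1}^2I$. ∎

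*Proof of Theorem 3.2.* Each sweep uses fresh randomness. With probability at least $0.99$, the conclusions of Lemma A.4 therefore hold for all sweeps. We claim that on this event
$$\|\Pi A\Pi\|\le\hat\tau,\qquad\sigma\sqrt d\le\hat\tau.\tag{11}$$
This is clear if $Q$ was reset to $I$. Otherwise, the sets $T$ from the successful sweeps, together with the final $S$, partition $[n]$. Thus $\Pi=\sum_a\Pi_a$, where $\Pi_a$ projects onto the space $\mathcal V$ of the $a$-th successful sweep. Since $\beta=240\sigma L^2\sqrt w$ and $w$ never decreases,
$$\|\Pi A\Pi\|=\Big\|\sum_aA^{1/2}\Pi_aA^{1/2}\Big\|\le\sum_a\|\Pi_aA\Pi_a\|\le480\sigma L^3\sqrt w=\hat\tau.$$
Also $d\le L^2w+4Lw\le5L^2w$. This proves (11).

By (1) with $t=3$, except with probability $2e^{-9/2}<0.03$, we have $\|Q^\top G\|\le8\sigma\sqrt d$ and $\|G\|\le8\sigma\sqrt n$. Apply Lemma A.5 with
$$E=\tfrac12(Q^\top G+G^\top Q),\qquad\Xi=GV,\qquad\tau=8\hat\tau,\qquad\zeta=8\sigma\sqrt n.\qquad∎$$

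*Proof of Theorem 4.1.* Work on the same event, and let $m$ attain the minimum defining $\tau_*$. By Lemma A.4, no sweep fails once $w\ge8(m+1)$ and $4\sigma L^{3/2}\sqrt w\ge\lambda_{m+1}$. The final width therefore satisfies
$$w\le\max\left\{128L,\ 16(m+1),\ \frac{\lambda_{m+1}^2}{8\sigma^2L^3}\right\}.$$
Hence
$$\hat\tau=O\left(L^{3/2}\lambda_{m+1}+\sigma L^3\sqrt{m+L}\right)=O(L^{7/2}\tau_*).$$
The bound $\hat\tau\le\sigma\sqrt n$ holds by construction. ∎

### A.4 Proof of Theorem 4.2

*Privacy.* Fix $\tilde Y_{j-1}$, and let $W$ and $W'$ be the minimizers for adjacent inputs $A$ and $A+C$. Adding their first-order optimality conditions gives
$$\kappa\|W-W'\|_F^2\le\langle(A+\kappa I)(W-W'),W-W'\rangle\le\langle CW',W-W'\rangle.$$
By (2), $\kappa W_j$ has sensitivity at most $2^{-j}$, and $AX$ has sensitivity at most $1$. Each of the $L+1$ releases therefore costs $1/(2\sigma^2(L+1))$ in zCDP. After replacing $\sigma$ by $\sqrt2\sigma$, Algorithms 2 and 3 together are $1/(2\sigma^2)$-zCDP.

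*Utility.* Apply (1) to each row with $t=4\sqrt L$. With probability at least $0.99$, all $j$ satisfy $\|G_j\|_{2,\infty}\le5\sqrt{q+L}$. On this event,
$$\nu_{j-1}\|G_{j-1}\|_{2,\infty}\le\kappa2^{-j}/3.$$

Set $Y_j=\tilde Y_j-\nu_jG_j$, $W_0=X$, $Z_j=A^{1/2}W_j$ and $R_j=Y_j-AW_j$. Let $c_j$ be the sum of the row norms of $R_j$, so that $c_0=0$. For $j\ge1$, $R_j$ is the negative gradient of the objective at $W_j$. Optimality thus gives $\langle R_j,W_j\rangle=2^{-j}c_j$.

The increment $\Delta_j=Y_j-Y_{j-1}$ has two expressions:
$$\Delta_j=\nu_{j-1}G_{j-1}-\kappa W_j=A^{1/2}(Z_j-Z_{j-1})+R_j-R_{j-1}.$$
Taking their inner product gives
$$\|\Delta_j\|_F^2\le\nu_{j-1}\|A^{1/2}G_{j-1}\|_F\|Z_j-Z_{j-1}\|_F-\kappa\langle Z_j,Z_j-Z_{j-1}\rangle+\kappa2^{-j}\left(\tfrac43c_{j-1}-\tfrac23c_j\right).$$
Define $\Phi_j=\frac\kappa2\|Z_j\|_F^2+\frac23\kappa2^{-j}c_j\ge0$. Use the identity
$$2\langle Z_j,Z_j-Z_{j-1}\rangle=\|Z_j\|_F^2-\|Z_{j-1}\|_F^2+\|Z_j-Z_{j-1}\|_F^2$$
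and the inequality $ab-\kappa b^2/2\le a^2/(2\kappa)$. They yield
$$\|\Delta_j\|_F^2\le\Phi_{j-1}-\Phi_j+\frac{\nu_{j-1}^2\|A^{1/2}G_{j-1}\|_F^2}{2\kappa}.$$

We have $\Phi_0\le\kappa q\lambda_1/2$. The sum over $j$ of the last terms has expectation at most $\nu_0^2q\operatorname{tr}(A)/\kappa\le\kappa q\lambda_1$. By Markov's inequality, this sum is at most $50\kappa q\lambda_1$ with probability $0.98$. Then
$$\|Y_L-AX\|_F^2\le L\sum_j\|\Delta_j\|_F^2=O(Lq\kappa\lambda_1).$$
The remaining noise satisfies $\|\nu_LG_L\|_F\le5\nu_0\sqrt{q+L}\le\kappa$.

If $\kappa>\lambda_1$, the claimed bound is trivial. Otherwise $\|\tilde Y_L-AX\|=O(\sqrt{Lq\kappa\lambda_1})$. Apply part 2 of Lemma A.5 with this value of $\zeta$, on the event of Section A.3. The total failure probability is below $0.1$.

For the last assertion, put $x=\sigma\sqrt r/\lambda_1$. We may assume $x\le1$. By (5), $\tau_*/\lambda_1\le2x^{2/3}+x\le3\sqrt x$. ∎

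### A.5 Proof of Theorem 5.1

Each query is linear in $A$, and the clients' noise variances add to the required variance. The aggregated transcript therefore has the same distribution as the transcript of Algorithm 2. Privacy and utility follow.

The round count was established in Section A.2. A sweep uses at most $(L+1)w\le\min\{n,(480L^3)^2w\}$ columns, which is at most $(\hat\tau/\sigma)^2$. The last product uses $d\le(\hat\tau/\sigma)^2$ columns by the second inequality in (11), whose proof is deterministic. ∎

### A.6 Proof of Theorem 6.1

*Construction.* Let $\theta$ be $1/8$ times the minimum in the statement, and put $t'=\min(t,\lambda\theta^2)$. Let $a_1,\dots,a_k$ be the normalized indicator vectors of $k$ disjoint sets of $h$ coordinates. Let $\mathcal I$ be a further set of $N$ coordinates, with coordinate projector $I_{\mathcal I}$. For $\xi\in\{\pm1\}^{\mathcal I}$, define
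$$v_\xi=\xi/\sqrt N,\qquad u_\xi=\sqrt{1-\theta^2}\,a_k+\theta v_\xi,$$
$$A_\xi=\lambda\sum_{j<k}a_ja_j^\top+\lambda u_\xi u_\xi^\top+t'(I_{\mathcal I}-v_\xi v_\xi^\top).$$
The three terms are nonnegative multiples of mutually orthogonal projectors. This gives the stated spectrum and rank. The top eigenspace is spanned by $a_1,\dots,a_{k-1},u_\xi$, which gives the coherence bound.

*Flipping one sign.* For $i\in\mathcal I$, the off-diagonal part of row $i$ has $\ell_1$-norm at most
$$\lambda\theta\sqrt{h/N}+(\lambda\theta^2-t')\le\frac1{8\epsilon}+\frac1{64\epsilon}=\frac9{64\epsilon}.$$
Let $\xi^i$ be $\xi$ with sign $i$ flipped. The flip negates these entries and their transposes, and changes nothing else. So $C=A_{\xi^i}-A_\xi$ satisfies
$$\Big(\sum_j\|C_{j:}\|_1^2\Big)^{1/2}\le2\sqrt2\cdot\frac9{64\epsilon}\le\frac1{2\epsilon}\le\lfloor1/\epsilon\rfloor.$$
The segment from $A_\xi$ to $A_{\xi^i}$ consists of PSD matrices and splits into $\lfloor1/\epsilon\rfloor$ adjacent steps. Write $\Pr_\xi$ for the output law on $A_\xi$. Group privacy gives, for every event $\mathcal E$,
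$$\Pr\nolimits_\xi(\mathcal E)\le e\Pr\nolimits_{\xi^i}(\mathcal E)+0.03.\tag{12}$$

*Error.* Put $J=I-\hat X\hat X^\top$, and let $\mathcal E_i(\xi)$ be the event $|(Ju_\xi)_i|\ge\theta/(2\sqrt N)$. We have
$$|(Ju_\xi)_i-(Ju_{\xi^i})_i|=2\theta J_{ii}/\sqrt N.$$
Thus $J_{ii}\ge1/2$ implies $\mathcal E_i(\xi)$ or $\mathcal E_i(\xi^i)$. By (12),
$$\Pr\nolimits_\xi(J_{ii}\ge1/2)\le\Pr\nolimits_\xi(\mathcal E_i(\xi))+e\Pr\nolimits_{\xi^i}(\mathcal E_i(\xi^i))+0.03.$$
Since $\sum_i(1-J_{ii})\le N/4$, at least half of the indices in $\mathcal I$ have $J_{ii}\ge1/2$. Average the last display over uniform $\xi$ and $i$. The expected fraction of indices for which $\mathcal E_i(\xi)$ holds is then at least $0.47/(1+e)>0.12$.

Whenever $\|Ju_\xi\|\le\theta/20$, this fraction is at most $0.01$. So for some $\xi$, the event $\|Ju_\xi\|>\theta/20$ has probability greater than $0.1$. Finally, $\|JU_k\|\ge\|Ju_\xi\|$. ∎

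### A.7 Proof of Corollary 6.2

The upper bounds are Theorems 4.1 and 4.2. For the lower bounds, apply Theorem 6.1 with $h=1$, and recall that $\sigma\epsilon=\sqrt{8\ln(1/\delta)}$.

*(a)* We use two families. For the first, take $N=n-k\ge8q$ and $t=\min(\tau,\lambda)/2$. Then $\tau_*\le t+\sigma\sqrt k\le\tau$ and $g\ge\lambda/2\ge\gamma$, so the family lies in the class. It gives the lower bound
$$\tilde\Omega\left(\min\{1,\ \sqrt{\tau/\lambda},\ \sigma\sqrt n/\lambda\}\right).$$

For the second, take $N=\lfloor\tau^2/\sigma^2\rfloor-k\ge8q$, and use $(2\gamma,\gamma)$ in place of $(\lambda,t)$. Add $\lambda-2\gamma$ to the first $k+N$ diagonal entries. This fixed shift preserves adjacency and positive semi-definiteness. It also preserves the top eigenspace of each member, so the lower bound transfers.

The shifted matrices have $\lambda_k=\lambda$, $g\ge\gamma$ and rank at most $k+N$. Hence $\tau_*\le\tau$ by (5), and they lie in the class. They give the lower bound $\tilde\Omega(\min\{1,\tau/\gamma\})$. The larger of the two lower bounds is at least half their sum, which proves (a).

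*(b)* Take $N=\lceil4\epsilon\lambda\sqrt r\rceil\ge16$ and $t=(r-1)\lambda/N$. Then $t\le\lambda/2$, $t=\Theta(\sqrt r/\epsilon)$ and $\operatorname{tr}A\le\lambda+Nt=r\lambda$. All three terms of the minimum in Theorem 6.1 are $\Omega(r^{1/4}/\sqrt{\epsilon\lambda})$. ∎
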